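# A SHORT PROOF OF SCHWEITZER'S SOLVABILITY THEOREM FOR UNDISCOUNTED MARKOVIAN DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Consider an undiscounted multichain semi-Markovian decision process with finitely many states, compact action sets, continuous data and positive mean holding times. Schweitzer proved in 1985 that its gain and value equations are solvable exactly when non-randomized maximal-gain policies exist and their bias vectors have a common upper bound. We give a short, self-contained proof of this theorem in its full generality. Policy iteration, with its tie-breaking rule and its bias-improvement theorem, is replaced by one averaged value iteration. Beyond the standard evaluation equations of a single policy, the proof uses only an elementary maximum principle and the convergence of bounded monotone sequences.*

Keywords: Markovian decision processes; multichain functional equations; averaged value iteration.

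## 1. INTRODUCTION

In an undiscounted semi-Markovian decision process with states $1,\dots,N$, the gain vector $g$ and the relative value vector $v$ are sought as a solution of

$$g_i=\max_{k\in K(i)}\sum_j P^k_{ij}g_j,\qquad 1\le i\le N, \tag{1.1}$$

$$v_i=\max_{k\in L(g,i)}\Big[q^k_i-\sum_j H^k_{ij}g_j+\sum_j P^k_{ij}v_j\Big],\qquad 1\le i\le N, \tag{1.2}$$

where $L(g,i)$ is the set of actions $k\in K(i)$ that maximize $\sum_jP^k_{ij}g_j$. Action $k$ in state $i$ has expected reward $q_i^k$, transition probabilities $P^k_{ij}$, and mean holding time $T_i^k=\sum_jH^k_{ij}$. We work under the hypotheses of Schweitzer [9]:

$$q_i^k,\ P^k_{ij},\ H^k_{ij}\ \text{ are continuous in }k, \tag{1.3a}$$

$$P^k_{ij}\ge0,\qquad \sum_jP^k_{ij}=1,\qquad H^k_{ij}\ge 0, \tag{1.3b}$$

$$P^k_{ij}=0\ \text{ implies }\ H^k_{ij}=0, \tag{1.3c}$$

$$T^k_i\ge T_{\min}>0, \tag{1.3d}$$

$$K(i)\ \text{ is a non-empty compact metric space.} \tag{1.3e}$$

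Each $L(g,i)$ is then non-empty and compact, and all the maxima are attained.

The equations may nevertheless have no solution. Examples 1 and 2 of [9], drawn from Sheu and Farn [11], exhibit two obstructions: no policy need attain the maximal gain, and the policies that attain it may have arbitrarily large biases. Theorem 1 of [9] states that there is no third obstruction. The purpose of this paper is to prove that theorem more simply.

The difficulty is to construct $v$. The proof in [9] starts the multichain policy iteration algorithm at a maximal-gain policy and keeps the incumbent action in case of ties. It then quotes Veinott [12, theorem 6] for the fact that the successive bias vectors do not decrease. For the necessity of the two conditions it refers to Schweitzer and Federgruen [10].

We also start from the bias of a maximal-gain policy, but we iterate $x\mapsto\frac12(x+Qx)$, where $Q$ is the operator on the right of (1.2). The iterates increase simply because $Q$ is monotone. Since each step goes only half way, *a component that has once moved never comes to rest*. The components at rest therefore still have their initial values, and this observation bounds the whole sequence. No improvement theorem is quoted, ties may be broken arbitrarily, and recurrent classes are needed only to define the gain and check the evaluation equations.

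We end this section with the relation to earlier work. The theorem, and the plan of obtaining $v$ as an increasing limit, are Schweitzer's [9]. The inequalities in the lemma of section 2, their use for necessity, and the change of a single action used for (1.1) belong to the classical theory [1, 2, 10]. We prove the lemma by the familiar device of inspecting an extremal component. Averaged iteration goes back to Mann [6] and Krasnosel'skii [4], and was used for Markov renewal programs by Schweitzer [8]. Convergence results for it, such as those of Ishikawa [3] and, for multichain problems, Lee and Ryu [5], presuppose a solution or bounded iterates. Here boundedness is the point at issue. Recently Wang and Atia [13, section 5] stated a discrete-time adaptation of Schweitzer's theorem. They use it to construct a barrier, and hence a bounded orbit, for robust decision processes. (Our comparison is with the main text of [13], not its appendices.)

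The step that we believe to be new is the use of averaging to obtain the a priori bound, in (3.4)–(3.6) below.

## 2. NOTATION AND PRELIMINARIES

Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones. A *policy* is an element $f$ of $K=K(1)\times\dots\times K(N)$. The vectors $q(f)$, $T(f)$ and the matrices $P(f)$, $H(f)$ are formed by using action $f(i)$ in row $i$. When $f$ is fixed we write $q,T,P,H$.

Let $C_1,\dots,C_r$ be the recurrent classes of $P$. Let $\pi_m$ be the equilibrium distribution on $C_m$, and let $\varphi_m$ be the vector of probabilities of absorption in $C_m$. We use the following textbook facts on finite Markov chains [7, appendix A]. The limit

$$P^*=P(f)^*=\lim_{n\to\infty}\frac1n\sum_{t=1}^nP^t$$

exists and is a stochastic matrix, with entries $P^*_{ij}=\sum_m(\varphi_m)_i(\pi_m)_j$. Moreover $P\varphi_m=\varphi_m$, $P^*P=P^*P^*=P^*$, and $I-P+P^*$ is invertible.

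As in [9], the *gain* and the *bias* of $f$ are

$$g(f)=\sum_m\frac{\langle\pi_m;q\rangle}{\langle\pi_m;T\rangle}\,\varphi_m,\qquad w(f)=(I-P+P^*)^{-1}\,[q-Hg(f)]. \tag{2.1}$$

The maximal gain and the set of maximal-gain policies are

$$g^*_i=\sup_{f\in K}g(f)_i,\qquad S_{MG}=\{f\in K\mid g(f)=g^*\}.$$

The definitions (2.1) enter the proof only through the *evaluation equations*

$$g(f)=Pg(f),\qquad w(f)=q-Hg(f)+Pw(f),\qquad P^*w(f)=0. \tag{2.2}$$

For completeness we verify them. The first follows from $P\varphi_m=\varphi_m$. On the closed set $C_m$ the gain is the constant $\langle\pi_m;q\rangle/\langle\pi_m;T\rangle$, so (1.3c) gives $\langle\pi_m;q-Hg(f)\rangle=0$. Hence $P^*[q-Hg(f)]=0$. Multiplying $(I-P+P^*)w(f)=q-Hg(f)$ by $P^*$ now gives the third equation, and the second follows.

Given a policy $f$ and any pair of vectors $\{g,v\}$, define the *residuals*

$$a=Pg-g,\qquad b=q-Hg+Pv-v.$$

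Call the pair a *subsolution for $f$* if, in every state $i$,

$$a_i>0,\qquad\text{or}\qquad a_i=0\ \text{ and }\ b_i\ge0.$$

Call it a *supersolution for $f$* if the same holds with both inequalities reversed.

**LEMMA.** *Let $\{g,v\}$ be a subsolution for $f$. Then*

$$g\le Pg\le g(f). \tag{2.3}$$

*If in addition $g(f)=g$, then*

$$P^*b=0\qquad\text{and}\qquad v\le w(f)+P^*v. \tag{2.4}$$

*For a supersolution, the same statements hold with the inequalities reversed.*

*Proof.* Put $z=g-g(f)$ and $y=v-w(f)$. By (2.2),

$$a=Pz-z,\qquad b=Py-y-Hz. \tag{2.5}$$

Among the states where $z$ is largest, choose a state $i$ where $y$ is largest. Then $a_i\le0$, so the hypothesis gives $a_i=0$ and $b_i\ge0$. Because $a_i=0$, every $j$ with $P_{ij}>0$ has $z_j=z_i$, and therefore $y_j\le y_i$. Together with (1.3c), this yields

$$0\le b_i\le-(Hz)_i=-T_iz_i.$$

Since $T_i>0$, the largest component of $z$ is non-positive. Thus $g\le g(f)$, and $g\le Pg\le Pg(f)=g(f)$.

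If $z=0$, then $a=0$, and so $b=Py-y\ge0$. Hence $P^*b=0$. Also $y\le P^ty$ for all $t$, so $y\le P^*y=P^*v$, which is (2.4).

For a supersolution, apply the same argument to $-z,-y,-a,-b$, which also satisfy (2.5). □

## 3. MAIN RESULT

**THEOREM 1** (Schweitzer [9]). *Under (1.3a–e), equations (1.1), (1.2) have a solution $\{g,v\}$ if and only if*

$$S_{MG}\ne\varnothing, \tag{3.1}$$

$$\text{there is a number }B\text{ such that }\ w(f)\le B\mathbf 1\ \text{ for all }f\in S_{MG}. \tag{3.2}$$

*Every solution has $g=g^*$, and every policy that attains its $2N$ maxima belongs to $S_{MG}$.*

*Proof. Necessity.* A solution $\{g,v\}$ is a supersolution for every policy $f$. Indeed, $a_i\le0$ by (1.1), and if $a_i=0$ then $f(i)\in L(g,i)$, so $b_i\le0$ by (1.2). The lemma gives $g(f)\le g$ for all $f$.

Policies attaining all $2N$ maxima exist. For any such policy $a=b=0$, so the pair is also a subsolution, and $g(f)=g$. This proves (3.1) and the last sentence of the theorem. Finally, for every $f\in S_{MG}$, the reversed form of (2.4) gives

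$$w(f)\le v-P(f)^*v\le\big(\max_iv_i-\min_iv_i\big)\mathbf 1,$$

which is (3.2).

*Sufficiency.* Fix $h\in S_{MG}$ and put $g=g^*$, $u=w(h)$. By (2.2), both residuals of $\{g,u\}$ for $h$ vanish.

Suppose that $\sum_jP^k_{ij}g_j>g_i$ for some state $i$ and action $k$. Let $f$ use $k$ in state $i$ and agree with $h$ elsewhere. Then $\{g,u\}$ is a subsolution for $f$, and (2.3) gives $g(f)_i\ge(P(f)g)_i>g_i^*$, which is impossible. Since $P(h)g=g$, it follows that (1.1) holds and that $h(i)\in L(g,i)$ for every $i$.

It remains to find a fixed point of the operator

$$(Qx)_i=\max_{k\in L(g,i)}\Big[q^k_i-\sum_jH^k_{ij}g_j+\sum_jP^k_{ij}x_j\Big].$$

This operator is monotone, and it is continuous because it is non-expansive in the maximum norm. As $h$ is a competitor in the maximum, $Qu\ge u$. Define

$$x^0=u,\qquad d^n=Qx^n-x^n,\qquad x^{n+1}=x^n+\tfrac12d^n. \tag{3.3}$$

We have $d^0\ge0$. If $d^n\ge0$, then $x^{n+1}\ge x^n$, and therefore

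$$d^{n+1}\ge Qx^n-x^{n+1}=\tfrac12d^n. \tag{3.4}$$

By induction, every $d^n$ is non-negative and the sequence $x^n$ is non-decreasing. By (3.4), a component of $d^n$ can vanish only if it vanished at all earlier steps. Hence

$$d^n_j=0\quad\text{implies}\quad x^n_j=u_j. \tag{3.5}$$

Now fix $n$, and let $f$ be any policy attaining the maxima in $Qx^n$. The residuals of $\{g,x^n\}$ for $f$ are $a=0$ and $b=d^n\ge0$. By (2.3), $g(f)\ge g^*$, so $f\in S_{MG}$. Then (2.4) applies and gives

$$P(f)^*d^n=0,\qquad x^n\le w(f)+P(f)^*x^n.$$

Since $d^n\ge0$, the equality shows that $d^n_j=0$ whenever $P(f)^*_{ij}>0$. By (3.5), $P(f)^*x^n=P(f)^*u$. Applying (3.2) to both $f$ and $h$, we obtain

$$x^n\le w(f)+P(f)^*u\le 2B\mathbf 1. \tag{3.6}$$

The non-decreasing sequence $x^n$ thus has a finite limit $v$, and $Qv-v=\lim 2(x^{n+1}-x^n)=0$. This is (1.2). □

## 4. THE ROLE OF AVERAGING

The following example shows how averaging takes the place of the tie-breaking rule.

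EXAMPLE. Let $N=2$ and $H^k_{ij}=P^k_{ij}$. State 2 is absorbing, with reward 0. In state 1, the action *stay* earns 0 and returns to state 1, while the action *go* earns 1 and leads to state 2. Both policies have gain zero, and

$$w(\textit{stay})=[0,0],\qquad w(\textit{go})=[1,0],\qquad Qx=[\max(x_1,\,1+x_2),\ x_2].$$

Start from $h=\textit{stay}$. Policy iteration and ordinary value iteration both reach $x=[1,0]$ in one step, and there the two actions tie. If the tie is resolved in favour of $f=\textit{stay}$, the bias falls back to $[0,0]$, and the estimate $x\le w(f)+P(f)^*u$ is false. Either method would therefore need an additional rule to support its argument. The averaged iterates are $x^n=[1-2^{-n},0]$. They never reach the tie, and *go* is the only maximizer at every step.

REMARKS ON THEOREM 1.

1. Under (3.1) and (3.2), the limit $v$ satisfies $w(h)\le v\le2B\mathbf 1$, and it is the least fixed point of $Q$ above $w(h)$. Indeed, if $v'=Qv'\ge w(h)$, then $x^n\le v'$ for all $n$ by induction.

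2. Compactness and continuity in $k$ serve only to ensure that the maxima are attained. No limit of policies is taken, so discontinuities of $P(f)^*$, $g(f)$ or $w(f)$ in $f$ never arise in the proof.

## 5. SUMMARY

Schweitzer's criterion has been proved under its original hypotheses (1.3), starting from the evaluation equations of a single policy. One maximum principle gives the necessity of the two conditions and the solvability of the gain equation. The value equation is solved by averaged iteration from the bias of any maximal-gain policy. A component of the iterates that is at rest has never moved, and this turns the bound $B$ on the biases into the bound $2B$ on the iterates.
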